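\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}

\title{Shorter horizons for robust stability of moving horizon estimation with one optimization per sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We shorten the horizon that moving horizon estimation (MHE) needs for robust global exponential stability. We consider nonlinear systems that have an exponential incremental input/output-to-state stability ($\delta$-IOSS) Lyapunov function, with decay rate $\eta=e^{-\alpha}$ and ratio $\kappa$ between its quadratic bounds, and we assume that optimization problems are solved globally. The known sufficient condition on the horizon is $M>\ln(4\kappa)/\alpha$. We add one concave quadratic term to the cost and change the update of the prior, but still solve one problem per sample with the usual variables and constraints. For state dimension $n$, a horizon
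\[
M\le\frac{\ln\kappa}{\alpha}+O\Bigl(1+\min\bigl\{\alpha^{-1/2},\,n\ln(1+1/\alpha)\bigr\}\Bigr)
\]
then suffices. For quadratic Lyapunov functions ($\kappa=1$), the known horizon is thus reduced to the order of its square root, and to the order of its logarithm in fixed dimension. The price is a larger constant in the error bound. Moreover, we prove worst-case lower bounds, for $n\ge2$, for all deterministic estimators that access the model only by optimizing over trajectories in the current window. In this class, our horizon is optimal up to an absolute constant factor if $n\ge\alpha^{-1/2}$, and up to a logarithmic factor otherwise.
\end{abstract}

\begin{IEEEkeywords}
Moving horizon estimation; State estimation; Incremental system properties; Horizon length
\end{IEEEkeywords}

\section{Introduction}

Moving horizon estimation (MHE) reconstructs the state of a nonlinear system by fitting a trajectory to the last $M$ measurements~\cite[Chap.~4]{rawlings}. The horizon $M$ determines the size of a nonconvex program that has to be solved at every sample, so one would like it to be short. Stability guarantees, however, require it to be long enough. We make two contributions to this question. We give an MHE scheme that is robustly stable with shorter horizons under the usual exponential incremental input/output-to-state stability ($\delta$-IOSS) assumption, and we prove nearly matching lower bounds for estimators that use the model only through such programs.

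\subsubsection*{Related work}
Robust stability of MHE for $\delta$-IOSS systems and sufficiently long horizons was established in, among others, \cite{allan2019,allan2021,knuefer2018,knuefer2023}, with time-discounted costs going back to~\cite{knuefer2018}. The work closest to ours is that of Schiller, Muntwiler, K\"ohler, Zeilinger, and M\"uller~\cite{schiller}. They assume a $\delta$-IOSS Lyapunov function with decay rate $\eta$ and quadratic bounds given by matrices $P_1,P_2$. In \cite[Thm.~1, Cor.~1]{schiller}, they prove that discounted least-squares MHE is robustly globally exponentially stable (RGES) if
\begin{equation}\label{eq:old}
4\kappa\eta^M<1,\qquad \kappa:=\lambda_{\max}(P_2,P_1).
\end{equation}
They also show that this is less restrictive than the conditions of~\cite{allan2019,allan2021,knuefer2023}. Later results contain a condition of the same form, with the factor $4$ in \cite[Thm.~2]{alessandri} and the factor $24$ for the event-triggered scheme in \cite[Thm.~1]{krauss}. To our knowledge, \eqref{eq:old} is the best published condition under this assumption alone. Arbitrary horizons are possible if a robustly stable auxiliary observer is supplied~\cite{suboptimal}. Priors taken from the interior of earlier windows were used for performance guarantees in~\cite{turnpike}.

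Our tools come from convex geometry and optimization. We interpret the choice of the prior as a one-point extension problem for Kirszbraun's theorem~\cite{kirszbraun}. For explicitly given finite data sets, approximate Kirszbraun extensions were computed in~\cite{zaichyk}. Our first update rule is modeled on the farthest-point iterations of B\u{a}doiu and Clarkson~\cite{badoiu} for smallest enclosing balls, whose analysis contains the recursion for $\beta_i$ in~\eqref{eq:ruleA}. The second applies the center-of-gravity method~\cite{levin,newman}. The lower bounds use a resisting oracle in the sense of~\cite{nemirovsky}.

\subsubsection*{Contribution}
We keep the assumption of~\cite{schiller}, as well as the variables and constraints of its program, and we likewise require global minimizers. At some sampling times, we add a term to the cost that pushes one state of the window away from a tentative prior. The solutions obtained at consecutive times are then combined into the next prior (Section~\ref{sec:formulation}). If $k$ solutions are combined, the factor $4$ in the Lyapunov inequality is replaced by
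\[
\Bigl(1+\frac{2}{k+1}\Bigr)^2\qquad\text{or}\qquad \Bigl(1+2\,(2/3)^{(k-1)/n}\Bigr)^2,
\]
depending on the update rule (Theorem~\ref{thm:main}). Write $\alpha=\ln(1/\eta)$. With one program per sample, we obtain RGES with a horizon
\begin{equation}\label{eq:new}
M\le\frac{\ln\kappa}{\alpha}+\min\Bigl\{\frac{4}{\sqrt\alpha},\ 2+5n\ln\Bigl(1+\frac4\alpha\Bigr)\Bigr\}+2,
\end{equation}
whereas \eqref{eq:old} requires $M>(\ln\kappa+\ln4)/\alpha$ (Corollaries~\ref{cor:rges} and~\ref{cor:horizon}). The constants in our error bound are larger than those of~\cite{schiller}; they are discussed in Section~\ref{sec:discussion}.

Our second contribution concerns necessity (Section~\ref{sec:lower}). In the worst case, condition~\eqref{eq:old} cannot be weakened for the scheme of~\cite{schiller} (Proposition~\ref{prop:four}). We then consider all deterministic estimators that access the model only by optimizing costs of their choice over the current window, and that must work for every system satisfying the assumption with given $n\ge2$, $\eta$, and $\kappa$. With one program per sample, the order of~\eqref{eq:new} is optimal for $n\ge\alpha^{-1/2}$, and optimal up to a logarithmic factor otherwise. With an arbitrary fixed number of programs per sample, the exact threshold is $\kappa\eta^M<1$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:optimal}).

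\subsubsection*{Notation}
We write $\I_{[a,b]}$ and $\I_{\ge a}$ for the integers in $[a,b]$ and $[a,\infty)$. The Euclidean norm is $\|x\|$, and $\|x\|_P^2=x^\top Px$. For $P_1,P_2\succ0$, the number $\lambda_{\max}(P_2,P_1)$ is the smallest $\lambda$ with $P_2\preceq\lambda P_1$. In Section~\ref{sec:mhe}, we abbreviate $|x|=\|x\|_{P_1}$ and $\langle x,\tilde x\rangle=x^\top P_1\tilde x$.

\section{Problem setup and preliminaries}

We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),\qquad t\in\I_{\ge0},
\end{equation}
where $f$ and $h$ are continuous, $x_t\in\R^n$ is the state, $u_t$ is a known input, $w_t$ collects process and measurement noise, and $y_t$ is measured. The true trajectory is known to satisfy
\begin{equation}\label{eq:con}
(x_t,u_t,w_t,y_t)\in\mathbb{Z}:=\mathbb{X}\times\mathbb{U}\times\mathbb{W}\times\mathbb{Y},\qquad t\in\I_{\ge0}.
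\end{equation}
Our detectability assumption is \cite[Ass.~1]{schiller}.

\begin{assumption}[Exponential $\delta$-IOSS]\label{ass}
There are a function $W_\delta:\R^n\times\R^n\to\R_{\ge0}$, a number $\eta\in(0,1)$, and matrices $P_1,P_2\succ0$, $Q,R\succeq0$ such that
\begin{equation}\label{eq:bounds}
\|x-\tilde x\|_{P_1}^2\le W_\delta(x,\tilde x)\le\|x-\tilde x\|_{P_2}^2
\end{equation}
for all $x,\tilde x\in\mathbb{X}$, and
\begin{equation}\label{eq:diss}
W_\delta(f(x,u,w),f(\tilde x,u,\tilde w))\le\eta W_\delta(x,\tilde x)+\|w-\tilde w\|_Q^2+\|y-\tilde y\|_R^2
\end{equation}
whenever $(x,u,w,y),(\tilde x,u,\tilde w,\tilde y)\in\mathbb{Z}$ with $y=h(x,u,w)$ and $\tilde y=h(\tilde x,u,\tilde w)$.
\end{assumption}

Throughout, $\alpha=\ln(1/\eta)$ and $\kappa=\lambda_{\max}(P_2,P_1)$. We have omitted the case $\eta=0$, in which \eqref{eq:old} already holds for $M=1$. We also exclude the trivial case in which $\mathbb{X}$ is a single point, so that $\kappa\ge1$. A quadratic function $W_\delta(x,\tilde x)=\|x-\tilde x\|_P^2$, such as those computed in \cite[Cor.~3]{schiller}, has $\kappa=1$.

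\begin{definition}[RGES, cf.~\cite{knuefer2018,schiller}]\label{def:rges}
An estimator is RGES if there are $C_1,C_2>0$ and $\lambda_1,\lambda_2\in[0,1)$ such that its estimates obey
\[
\|x_t-\hat x_t\|\le\max\Bigl\{C_1\lambda_1^t\|x_0-\hat x_0\|,\ \max_{j\in\I_{[0,t-1]}}C_2\lambda_2^{t-j-1}\|w_j\|\Bigr\}
\]
for every $t\in\I_{\ge0}$, every $\hat x_0\in\mathbb{X}$, and every trajectory of \eqref{eq:sys}--\eqref{eq:con}.
\end{definition}

We use two classical results.
\begin{itemize}
\item \emph{Kirszbraun's theorem}~\cite{kirszbraun}: a $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space.
\item \emph{Gr\"unbaum's inequality}~\cite{gruenbaum}: a closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.
\end{itemize}

\section{Moving horizon estimation with short horizons}\label{sec:mhe}

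Section~\ref{sec:formulation} describes the estimator. In Section~\ref{sec:analysis}, we prove a Lyapunov inequality for the error of the prior, and deduce RGES and the bound on the horizon. Section~\ref{sec:discussion} compares the result with earlier conditions.

\subsection{Estimator Formulation}\label{sec:formulation}

For $s\le t$, let $\T_{s,t}$ be the set of admissible trajectories on the window $[s,t]$. An element $z$ consists of states $x_j(z)\in\mathbb{X}$, $j\in\I_{[s,t]}$, and of disturbances $w_j(z)\in\mathbb{W}$ and outputs $y_j(z)\in\mathbb{Y}$, $j\in\I_{[s,t-1]}$, which satisfy \eqref{eq:sys} with the known inputs. This is the usual feasible set of MHE. The true trajectory is denoted by $z^\circ$, and trajectories are restricted to shorter windows without change of notation.

Given a prior $\bar x_s\in\R^n$, define the discounted least-squares cost
\begin{equation}\label{eq:cost}
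V_{s,t}(z)=\eta^{t-s}\|x_s(z)-\bar x_s\|_{P_2}^2+\sum_{j=s}^{t-1}\eta^{t-j-1}\bigl(\|w_j(z)\|_Q^2+\|y_j(z)-y_j\|_R^2\bigr).
\end{equation}
All programs solved by the estimator have the form
\begin{equation}\label{eq:nlp}
\min_{z\in\T_{s,t}}\ V_{s,t}(z)-\beta\,\eta^{t-\tau}\,|x_\tau(z)-c|^2,
\end{equation}
with $\beta\in[0,1)$, $c\in\R^n$, and $\tau\in\I_{[s,t]}$. For $\beta=0$, this is an ordinary MHE problem, and $c,\tau$ play no role. For $\beta>0$, it searches for a trajectory that explains the data well but is far from $c$ at time $\tau$. We assume that global minimizers exist (see Remark~\ref{rem:existence}); any of them may be used.

The design parameters are integers $N\ge L\ge1$ and $\ell\ge1$. The prior is renewed every $N$ samples, each renewal is spread over $L$ samples, and at most $\ell$ programs are solved per sample. The main case is $\ell=1$. We set
\[
k=\ell L,\qquad M=N+L-1,\qquad \bar x_0=\hat x_0 .
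\]

\emph{Update times.} Let $\tau\in\{N,2N,\dots\}$ and $s=\tau-N$. For $i=1,\dots,k$, we solve \eqref{eq:nlp} at time $t_i=\tau+\lceil i/\ell\rceil-1$, on the window $[s,t_i]$ and with $(\beta,c)=(\beta_i,c_{i-1})$. We call the minimizer $z_i$ and put $\xi_i=x_\tau(z_i)$. We always take $\beta_1=0$. The other parameters and the new prior $\bar x_\tau$ are given by one of the two rules below.

\emph{Other times.} At every other time $t\ge1$, we solve \eqref{eq:nlp} once, with $\beta=0$ and $s=N\lfloor t/N\rfloor$.

In both cases, the estimate $\hat x_t$ is the final state of the last minimizer computed at time $t$. The window used at time $t$ satisfies
\begin{equation}\label{eq:window}
t-s\le M,\qquad\text{and}\qquad t-s\ge L\ \text{ if } s>0 .
\end{equation}
Thus, the horizon is $M$, and each prior is available before it is needed.

\subsubsection*{Rule A (averaging)}
Starting from $c_0=d_0=0$, set for $i\in\I_{[1,k]}$
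\begin{equation}\label{eq:ruleA}
\beta_{i+1}=\frac{1+\beta_i^2}{2},\qquad
c_i=\beta_ic_{i-1}+(1-\beta_i)\xi_i,\qquad
d_i=\frac{\beta_i^2d_{i-1}+(1-\beta_{i+1})c_i}{\beta_{i+1}},
\end{equation}
and let $\bar x_\tau=d_k$. We associate with this rule the constant $\gamma=\beta_{k+1}^{-2}$. We have $\beta_2=1/2$ and
\[
\frac1{1-\beta_{i+1}}-\frac1{1-\beta_i}=\frac1{1+\beta_i}\in\Bigl[\frac12,1\Bigr].
\]
Hence $1/(1-\beta_{k+1})\ge(k+3)/2$ and $1/(1-\beta_k)\le k$, that is,
\begin{equation}\label{eq:gammaA}
\gamma\le\Bigl(1+\frac2{k+1}\Bigr)^2,\qquad \beta_k\le1-\frac1k .
\end{equation}

\subsubsection*{Rule B (cutting planes)}
Let $k\ge2$ and
\begin{equation}\label{eq:gammaB}
\sigma=(2/3)^{(k-1)/n},\qquad\gamma=(1+2\sigma)^2 .
\end{equation}
After the first program, set $K_1=\{c\in\R^n:|c-\xi_1|^2\le V_{s,\tau}(z_1)\}$. For $i\ge2$, take $\beta_i=1/\gamma$ and let $c_{i-1}$ be the centroid of $K_{i-1}$. If the optimal value of the $i$th program is nonnegative, we \emph{accept} $\bar x_\tau=c_{i-1}$ and use $\beta=0$ in the remaining programs of this update. Otherwise, we continue with
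\begin{equation}\label{eq:cut}
K_i=\{c\in K_{i-1}:\langle c-c_{i-1},\xi_i-c_{i-1}\rangle\ge0\}.
\end{equation}

\subsection{Lyapunov-based Stability Analysis}\label{sec:analysis}

Fix an update, with $s=\tau-N$, and normalize the cost by $G_t=\eta^{\tau-t}V_{s,t}$. Extending the window only adds nonnegative terms to $G_t$. Therefore,
\begin{equation}\label{eq:mono}
V_{s,\tau}(z)=G_\tau(z)\le G_t(z)\le G_{t'}(z),\qquad \tau\le t\le t',\quad z\in\T_{s,t'} .
\end{equation}
This monotonicity allows us to combine programs that are solved at different times. We first show that an ideal prior exists.

\begin{proposition}[Ideal prior]\label{prop:center}
Let Assumption~\ref{ass} hold. There is a point $c^\star\in\R^n$ such that
\begin{equation}\label{eq:center}
|x_\tau(z)-c^\star|^2\le G_t(z)\qquad\text{for all } t\ge\tau \text{ and } z\in\T_{s,t}.
\end{equation}
\end{proposition}

\begin{proof}
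For any window $[s,t]$, let $r_{s,t}(z)$ be the vector obtained by stacking
\[
\eta^{(t-s)/2}P_2^{1/2}(x_s(z)-\bar x_s),\qquad \eta^{(t-j-1)/2}Q^{1/2}w_j(z),\qquad \eta^{(t-j-1)/2}R^{1/2}(y_j(z)-y_j)
\]
for $j\in\I_{[s,t-1]}$. Then $V_{s,t}=\|r_{s,t}\|^2$. Iterating \eqref{eq:diss} along two admissible trajectories and using \eqref{eq:bounds} at both ends gives
\begin{equation}\label{eq:lip}
|x_t(z)-x_t(\tilde z)|\le\|r_{s,t}(z)-r_{s,t}(\tilde z)\|,\qquad z,\tilde z\in\T_{s,t}.
\end{equation}
Hence $r_{s,\tau}(z)\mapsto x_\tau(z)$ is a well-defined $1$-Lipschitz map into the Euclidean space $(\R^n,|\cdot|)$. Let $c^\star$ be the value of a Kirszbraun extension at the origin. Then \eqref{eq:center} holds for $t=\tau$, and by \eqref{eq:mono} for all $t\ge\tau$.
\end{proof}

\begin{remark}[Existence of minimizers]\label{rem:existence}
Suppose that $\mathbb{X},\mathbb{W},\mathbb{Y}$ are closed, and that $Q\succ0$ or $\mathbb{W}$ is compact. By \eqref{eq:center}, the objective at an update time is at least $\eta^{t-\tau}[G_t-\beta(\sqrt{G_t}+|c-c^\star|)^2]$. Since $\beta<1$, the cost $V_{s,t}$ is bounded on every sublevel set. The same is obvious at the other times. The sublevel sets are therefore compact, and \eqref{eq:nlp} has a minimizer because $z^\circ$ is feasible.
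\end{remark}

The point $c^\star$ has to satisfy one inequality for every admissible trajectory, and the estimator does not compute it. The following theorem shows that $k$ programs of the form \eqref{eq:nlp} give a substitute that loses only the factor $\gamma$.

\begin{theorem}[$N$-step Lyapunov function for the prior]\label{thm:main}
Let Assumption~\ref{ass} hold, and let the programs \eqref{eq:nlp} be solved globally. Then Rule~B accepts a point in every update. For either rule, with its constant $\gamma$, and for all $\tau\in\{N,2N,\dots\}$,
\begin{equation}\label{eq:main}
\|x_\tau-\bar x_\tau\|_{P_1}^2\le\gamma\eta^N\|x_{\tau-N}-\bar x_{\tau-N}\|_{P_2}^2+\gamma\sum_{j=\tau-N}^{\tau+L-2}\eta^{\tau-j-1}\|w_j\|_Q^2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $g_i=G_{t_i}(z_i)^{1/2}$ and $G_i^\circ=G_{t_i}(z^\circ)$. By \eqref{eq:mono}, $G_i^\circ$ is nondecreasing in $i$. The right-hand side of \eqref{eq:main} equals $\gamma G_k^\circ$. Proposition~\ref{prop:center} gives $|\xi_i-c^\star|\le g_i$. Since $z^\circ$ is feasible, optimality of $z_i$ yields
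\begin{equation}\label{eq:opt}
g_i^2-\beta_i|\xi_i-c_{i-1}|^2\le G_i^\circ-\beta_i|x_\tau-c_{i-1}|^2 .
\end{equation}

\textbf{Part I (Rule A):} For the analysis, we append the true trajectory as an additional solution. That is, we set $t_{k+1}=t_k$ and $z_{k+1}=z^\circ$, and define $\xi_{k+1}$, $g_{k+1}$, $G^\circ_{k+1}$, and $c_{k+1}$ by the same formulas as before. Then \eqref{eq:opt} also holds for $i=k+1$, with equality.

Define weights by $\pi^i_i=1-\beta_i$ and $\pi^i_j=\beta_i\pi^{i-1}_j$ for $1\le j<i$. Since $\beta_1=0$, the weights $\pi_1^i,\dots,\pi_i^i$ sum to one, and $c_i=\sum_j\pi_j^i\xi_j$. Let
\[
D_i=\sum_{j=1}^i\pi_j^i\bigl(g_j^2-|\xi_j-c_i|^2\bigr).
\]
We use the identity
\begin{equation}\label{eq:variance}
\sum_{j=1}^i\pi_j^i|\xi_j-c|^2=\sum_{j=1}^i\pi_j^i|\xi_j-c_i|^2+|c_i-c|^2,\qquad c\in\R^n,
\end{equation}
twice. With $c=c^\star$ and $|\xi_j-c^\star|\le g_j$, it gives
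\begin{equation}\label{eq:Dpos}
D_i\ge|c_i-c^\star|^2\ge0 .
\end{equation}
Next, take $c=c_{i+1}$. Since $c_{i+1}-c_i=(1-\beta_{i+1})(\xi_{i+1}-c_i)$ and $\xi_{i+1}-c_{i+1}=\beta_{i+1}(\xi_{i+1}-c_i)$, we obtain
\begin{equation}\label{eq:Drec}
D_{i+1}=\beta_{i+1}D_i+(1-\beta_{i+1})\bigl(g_{i+1}^2-\beta_{i+1}|\xi_{i+1}-c_i|^2\bigr).
\end{equation}

We now prove by induction that
\begin{equation}\label{eq:ind}
D_i+\beta_i^2|x_\tau-d_{i-1}|^2\le G_i^\circ,\qquad i\in\I_{[1,k+1]} .
\end{equation}
For $i=1$, this reads $g_1^2\le G_1^\circ$, which is \eqref{eq:opt}. If it holds for some $i\le k$, then \eqref{eq:Drec}, \eqref{eq:opt}, and $G_i^\circ\le G_{i+1}^\circ$ imply
\begin{align*}
D_{i+1}&\le G_{i+1}^\circ-\beta_{i+1}\Bigl(\beta_i^2|x_\tau-d_{i-1}|^2+(1-\beta_{i+1})|x_\tau-c_i|^2\Bigr)\\
&\le G_{i+1}^\circ-\beta_{i+1}^2|x_\tau-d_i|^2 .
\end{align*}
The second step uses convexity of $|\cdot|^2$, the definition of $d_i$, and $\beta_i^2+(1-\beta_{i+1})=\beta_{i+1}$. This proves \eqref{eq:ind}. Taking $i=k+1$ and using \eqref{eq:Dpos}, we find $\beta_{k+1}^2|x_\tau-d_k|^2\le G_k^\circ$, which is \eqref{eq:main}.

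\textbf{Part II (Rule B):} Suppose that $c_{i-1}$ is accepted. Then the left-hand side of \eqref{eq:opt} is nonnegative, so $|x_\tau-c_{i-1}|^2\le\gamma G_i^\circ\le\gamma G_k^\circ$, as required. It remains to show that some point is accepted.

The set $K_1$ is a ball of radius $g_1$ that contains $c^\star$. If $g_1=0$, then $c_1=c^\star$, and this point is accepted by \eqref{eq:center}. Let $g_1>0$, and define
\[
B=c^\star+\sigma(K_1-c^\star)\subseteq K_1 .
\]
Since $z_1$ minimizes $V_{s,\tau}$, inequality \eqref{eq:mono} gives $g_i\ge g_1$. If the $i$th program has a negative optimal value, then every $c\in B$ satisfies
\[
|\xi_i-c|\le g_i+2\sigma g_1\le(1+2\sigma)g_i<|\xi_i-c_{i-1}| ,
\]
and therefore $\langle c-c_{i-1},\xi_i-c_{i-1}\rangle>0$. Thus, no cut \eqref{eq:cut} removes a point of $B$. In particular, every $K_i$ that is constructed is a convex body. If the programs $2,\dots,k$ all had negative optimal values, Gr\"unbaum's inequality would give
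\[
(2/3)^{k-1}\operatorname{vol}K_1=\operatorname{vol}B\le\operatorname{vol}K_k\le(1-1/e)^{k-1}\operatorname{vol}K_1 .
\]
This is impossible because $1-1/e<2/3$ and $k\ge2$.
\end{proof}

Since $\|\cdot\|_{P_2}^2\le\kappa\|\cdot\|_{P_1}^2$, the squared error of the prior is an $N$-step Lyapunov function whenever
\begin{equation}\label{eq:cond}
\rho^N:=\gamma\kappa\eta^N<1 .
\end{equation}
For Rule~A with $k=1$, we have $\gamma=4$ and $N=M$, so that \eqref{eq:cond} reduces to \eqref{eq:old}.

The programs with $\beta>0$ deliberately move away from the least-squares solution. We next show that they nevertheless provide valid state estimates, so that no separate program is needed for this purpose. Define
\begin{equation}\label{eq:C}
C=\left(\frac{2+\bar\beta^{1/2}}{1-\bar\beta^{1/2}}\right)^2\ge4,
\end{equation}
where $\bar\beta=\beta_k$ for Rule~A and $\bar\beta=1/\gamma$ for Rule~B.

\begin{proposition}[Error of the current estimate]\label{prop:current}
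Under the conditions of Theorem~\ref{thm:main}, let $[s,t]$ be the window used at time $t$. Then
\[
\|x_t-\hat x_t\|_{P_1}^2\le C\,V_{s,t}(z^\circ).
\]
If $\hat x_t$ is obtained from a program with $\beta=0$, then $C$ can be replaced by $4$.
\end{proposition}

\begin{proof}
Let $z$ be the minimizer that defines $\hat x_t$. By \eqref{eq:lip},
\begin{equation}\label{eq:tri}
|x_t-\hat x_t|\le V_{s,t}(z)^{1/2}+V_{s,t}(z^\circ)^{1/2}.
\end{equation}
If $\beta=0$, then $V_{s,t}(z)\le V_{s,t}(z^\circ)$, and the claim follows. Otherwise, $z=z_i$ for some $i\ge2$. Put $g_\circ=(G_i^\circ)^{1/2}$. We have $|c_{i-1}-c^\star|\le2g_\circ$. For Rule~A, this follows from \eqref{eq:Dpos} and \eqref{eq:ind}. For Rule~B, it holds because both points lie in $K_1$ and $g_1\le g_\circ$. Hence $|\xi_i-c_{i-1}|\le g_i+2g_\circ$, and \eqref{eq:opt} yields
\[
g_i\le g_\circ+\bar\beta^{1/2}(g_i+2g_\circ).
\]
Rearranging gives $g_i+g_\circ\le\sqrt C\,g_\circ$. Multiplying by $\eta^{(t-\tau)/2}$ and using \eqref{eq:tri} completes the proof.
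\end{proof}

\begin{corollary}[The estimator is RGES]\label{cor:rges}
Let the conditions of Theorem~\ref{thm:main} and \eqref{eq:cond} hold. Then, for all $t\in\I_{\ge0}$,
\begin{equation}\label{eq:rges}
\|x_t-\hat x_t\|_{P_1}^2\le C\rho^t\|x_0-\hat x_0\|_{P_2}^2+2C\gamma\kappa\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2 .
\end{equation}
In particular, the estimator is RGES.
\end{corollary}

\begin{proof}
The case $t=0$ follows from \eqref{eq:bounds}. For $t\ge1$, let $[s,t]$ be the window in use, and write $\Pi_\tau=\|x_\tau-\bar x_\tau\|_{P_2}^2$. Theorem~\ref{thm:main} gives
\[
\Pi_\tau\le\rho^N\Pi_{\tau-N}+\gamma\kappa\sum_{j=\tau-N}^{\tau+L-2}\eta^{\tau-j-1}\|w_j\|_Q^2 .
\]
We iterate this inequality up to $\tau=s$ and insert the result into \eqref{eq:cost}:
\begin{align*}
V_{s,t}(z^\circ)\le{}&\eta^{t-s}\rho^s\Pi_0+\sum_{j=s}^{t-1}\eta^{t-j-1}\|w_j\|_Q^2\\
&+\gamma\kappa\sum_{\tau\in\{N,2N,\dots,s\}}\ \sum_{j=\tau-N}^{\tau+L-2}\rho^{s-\tau}\eta^{t-s+\tau-j-1}\|w_j\|_Q^2 .
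\end{align*}
By \eqref{eq:window}, all exponents of $\eta$ are nonnegative and all indices satisfy $j\le t-1$. Since $\gamma\kappa\ge1$, we have $\eta\le\rho$, so we may replace $\eta$ by $\rho$. The sums over $j$ range over subsets of the intervals $\I_{[\tau-N,\tau+N-1]}$, one for each $\tau\in\{N,\dots,s+N\}$. Each index $j$ therefore occurs at most twice. Proposition~\ref{prop:current} now gives \eqref{eq:rges}. Finally,
\[
\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2\le\frac1{1-\sqrt\rho}\max_{j\in\I_{[0,t-1]}}\rho^{(t-j-1)/2}\|w_j\|_Q^2 .
\]
Using $a+b\le2\max\{a,b\}$ and taking square roots, we obtain the form required in Definition~\ref{def:rges}.
\end{proof}

It remains to choose $L$. A longer update reduces $\gamma$, but also lengthens the window.

\begin{corollary}[Sufficient horizon length]\label{cor:horizon}
Let the conditions of Theorem~\ref{thm:main} hold.
\begin{enumerate}
\item[(a)] Given $\ell\ge1$, choose
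\[
L=\left\lceil\min\left\{\frac2{\sqrt{\ell\alpha}},\ \frac{1+\frac52n\ln(1+4/\alpha)}{\ell}\right\}\right\rceil,\qquad N=\left\lceil\frac{\ln\kappa}{\alpha}\right\rceil+L .
\]
Use Rule~A if the first term attains the minimum, and Rule~B otherwise. Then the estimator is RGES and has horizon $M=\lceil(\ln\kappa)/\alpha\rceil+2L-1$. For $\ell=1$, this horizon satisfies \eqref{eq:new}.
\item[(b)] For every $M\ge1$ with $\kappa\eta^M<1$, the estimator with $N=M$, $L=1$, and sufficiently large $\ell$ is RGES.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), condition \eqref{eq:cond} follows once $\ln\gamma<\alpha L$. For Rule~A, \eqref{eq:gammaA} gives $\ln\gamma<4/(\ell L)\le\alpha L$. For Rule~B, we have $k-1\ge\frac52n\ln(1+4/\alpha)>0$. Since $\frac52\ln\frac32>1$, it follows that $\sigma<\alpha/4$, and hence $\ln\gamma\le4\sigma<\alpha\le\alpha L$. Part (b) holds because $\gamma\to1$ as $k\to\infty$.
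\end{proof}

\subsection{Discussion}\label{sec:discussion}

\subsubsection*{Conditions on the horizon length}
Table~\ref{tab:orders} lists the horizons for one program per sample. For fixed $\kappa>1$ and $\eta\to1$, the leading coefficient drops from $\ln(4\kappa)$ to $\ln\kappa$. For $\kappa=1$, the order of the horizon changes. The regime $\eta\to1$ arises under fast sampling. Suppose that the models for sampling periods $\Delta$ have quadratic Lyapunov functions with $\eta=e^{-a\Delta}$. Then \eqref{eq:old} requires a window of duration $M\Delta>(\ln4)/a$, whereas the duration of our window tends to zero with $\Delta$.

\begin{table}[ht]
\centering
\caption{Horizons that guarantee RGES with one program per sample, up to an additive absolute constant.}
\label{tab:orders}
\begin{tabular}{ll}
\toprule
Result & Horizon\\
\midrule
\cite[Cor.~1]{schiller} & $(\ln\kappa)/\alpha+(\ln4)/\alpha$\\
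Rule A & $(\ln\kappa)/\alpha+4/\sqrt\alpha$\\
Rule B & $(\ln\kappa)/\alpha+5n\ln(1+4/\alpha)$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Rate and gains}
The short horizon does not force slow convergence. Doubling $N$ in Corollary~\ref{cor:horizon}(a) keeps the order of $M$ and gives $\rho<\sqrt\eta$. However, the constant $C$ grows with $k$; for Rule~A, \eqref{eq:gammaA} gives $C\le36k^2$. This growth can be avoided by solving one additional program at each update time, on the same window and with $\beta=0$, and taking $\hat x_t$ from it. By Proposition~\ref{prop:current}, \eqref{eq:rges} then holds with $C=4$. Its two coefficients become $4$ and $8\gamma\kappa$, compared with $4$ and $4$ in the proof of \cite[Cor.~1]{schiller}.

\subsubsection*{Computation}
Rule~A adds only two running averages in $\R^n$ to the programs themselves. Rule~B needs centroids of convex sets in $\R^n$. These do not involve the model, but they are expensive unless $n$ is small. Like~\cite{schiller}, we make no claim about the effort needed to solve a single nonconvex program globally.

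\section{Lower bounds on the horizon length}\label{sec:lower}

We now ask how much further the horizon can be reduced under Assumption~\ref{ass} alone. The scheme of~\cite{schiller} minimizes a least-squares cost on $[t-M_t,t]$, where $M_t=\min\{t,M\}$, and uses $\hat x_{t-M_t}$ as the prior. For that scheme, neither a finer analysis nor other weights can improve \eqref{eq:old} in the worst case.

\begin{proposition}[The factor $4$ is sharp for standard MHE]\label{prop:four}
Let $\eta\in(0,1)$, $\kappa\ge1$, and $M\ge1$ satisfy $4\kappa\eta^M\ge1$. There is a disturbance-free system with $n=2$ that satisfies Assumption~\ref{ass} with these constants and has the following property. For some initial estimate and some choice of minimizers, the error of the MHE scheme of~\cite{schiller} does not converge to zero, whatever positive definite weights and positive discount factor are used in its cost.
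\end{proposition}

The proof is given in Appendix~\ref{app:four}. To cover other schemes, we allow arbitrary costs and unlimited memory, and restrict only the access to the model.

\begin{definition}[$(M,\ell)$-estimator]\label{def:oracle}
An $(M,\ell)$-estimator is a deterministic algorithm that knows the sets in \eqref{eq:con}, the parameters $\eta,P_1,P_2,Q,R$, the initial estimate, and all past inputs and outputs. It accesses $f$ and $h$ only through at most $\ell$ \emph{calls} per sample. In a call at time $t$, it specifies $s\in\I_{[\max\{0,t-M\},t]}$ and a real-valued lower semicontinuous cost on the Euclidean space containing $\T_{s,t}$. It then receives a minimizer over $\T_{s,t}$, or is told that none exists.

The estimator is \emph{universal} for $(n,\eta,\kappa)$ if it is RGES, whichever minimizers are returned, for every system with state dimension $n$ and closed constraint sets that satisfies Assumption~\ref{ass} with these values of $\eta,\kappa$ and with $Q\succ0$. The constants in Definition~\ref{def:rges} may depend on the system.
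\end{definition}

The scheme of~\cite{schiller} is a universal $(M,1)$-estimator under \eqref{eq:old}. Ours is a universal $(M,\ell)$-estimator under \eqref{eq:cond}.

\begin{theorem}[Necessary horizon length]\label{thm:lower}
Let $n\ge2$, $\eta\in(0,1)$, $\kappa\ge1$, and $M,\ell\ge1$. If a universal $(M,\ell)$-estimator for $(n,\eta,\kappa)$ exists, then
\begin{equation}\label{eq:low1}
\kappa\eta^M<1 .
\end{equation}
If, in addition, $n\ge2\ell M+3$, then
\begin{equation}\label{eq:low2}
\Bigl(1+\frac1{\ell M+1}\Bigr)^2\kappa\eta^M<1 .
\end{equation}
\end{theorem}

The proof constructs the system in response to the calls of the estimator and is given in Appendix~\ref{app:lower}. Together with Section~\ref{sec:mhe}, it yields the following result.

\begin{corollary}[Shortest horizon]\label{cor:optimal}
Let $n\ge2$, $\eta\in(0,1)$, and $\kappa\ge1$.
\begin{enumerate}
\item[(a)] For $M\ge1$, a universal $(M,\ell)$-estimator exists for some $\ell$ if and only if $\kappa\eta^M<1$.
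\item[(b)] Let $M^*$ be the smallest $M\ge1$ for which a universal $(M,1)$-estimator exists. Then $M^*$ is at most the right-hand side of \eqref{eq:new}, and
\[
M^*\ge\max\left\{\frac{\ln\kappa}{\alpha},\ \min\Bigl\{\frac n2,\sqrt{\frac2\alpha}\Bigr\}-1\right\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a), the upper bound in (b), and $M^*\ge(\ln\kappa)/\alpha$ follow from Corollary~\ref{cor:horizon}, Remark~\ref{rem:existence}, and \eqref{eq:low1}. If $n\le2M^*+2$, then $M^*\ge n/2-1$. Otherwise, \eqref{eq:low2} gives
\[
\alpha M^*>2\ln\Bigl(1+\frac1{M^*+1}\Bigr)\ge\frac2{M^*+2},
\]
and hence $(M^*+1)^2>2/\alpha$.
\end{proof}

For $n\ge\max\{2,\alpha^{-1/2}\}$, we thus have
\[
M^*=\Theta\bigl(1+(\ln\kappa)/\alpha+\alpha^{-1/2}\bigr)
\]
with absolute constants. For every $n\ge2$, the bound \eqref{eq:new} exceeds $M^*$ by a factor of at most $O(\ln(2+1/\alpha))$. For fixed $\kappa>1$, this factor tends to one as $\eta\to1$.

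\begin{remark}[Scope of the lower bounds]
These are worst-case statements over all systems that satisfy Assumption~\ref{ass}. The counterexamples have continuous $f$, $h$, and $W_\delta$, but they use an unbounded input set and a hard output constraint. The bounds do not rule out shorter horizons for special classes of systems, or for estimators that use the model in other ways, such as programs that couple several trajectories.
\end{remark}

\section{Numerical examples}

Table~\ref{tab:numbers} evaluates the sufficient conditions for $\kappa=1$ and one program per sample; it reports guarantees, not simulations. The first two rows use the decay rates of the quadratic Lyapunov functions reported in \cite[Sec.~V]{schiller} for a quadrotor and a chemical reactor. For instance, Rule~A with $L=3$ has $\gamma=(128/89)^2$, and $\gamma\cdot0.91^8<0.98$. The reactor therefore admits $N=8$ and $M=10$, instead of $M=15$. The last two rows show that the reduction grows as $\eta$ approaches one. Their entries can be checked with \eqref{eq:gammaA} and \eqref{eq:gammaB}.

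\begin{table}[ht]
\centering
\caption{Horizons $M$ that guarantee RGES for $\kappa=1$ and $\ell=1$, with $(N,L)$ in parentheses.}
\label{tab:numbers}
\begin{tabular}{lccc}
\toprule
$\eta$ & Condition \eqref{eq:old} & Rule A, any $n$ & Rule B, $n=2$\\
\midrule
$0.87$ & $10$ & $8\ (6,3)$ & \\
$0.91$ & $15$ & $10\ (8,3)$ & \\
$0.99$ & $138$ & $37\ (20,18)$ & $33\ (17,17)$\\
$0.999$ & $1386$ & $124\ (63,62)$ & $51\ (26,26)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Under exponential $\delta$-IOSS and with globally solved programs, the factor $4$ in the horizon condition of MHE can be replaced by a factor close to one, by letting the programs of consecutive samples contribute to a common prior. For quadratic Lyapunov functions, this reduces the horizon from order $1/\alpha$ to order $\min\{\alpha^{-1/2},n\ln(1/\alpha)\}$ as $\alpha\to0$, at the price of a larger constant in the error bound. For the estimators of Definition~\ref{def:oracle} and $n\ge2$, the term $(\ln\kappa)/\alpha$ is unavoidable, and so is the order $\alpha^{-1/2}$ in high dimension with one call per sample.

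Two questions remain open. One is whether the logarithmic factor is necessary in fixed dimension. The other is whether the same horizons can be reached with one program per sample and an absolute bound on the constant $C$.

\appendices

\section{Technical details of Theorem~\ref{thm:lower}}\label{app:lower}

We first describe a family of systems. For $b\in\I_{\ge0}$, let $S_b\subset\R^{n-1}$ be a nonempty finite set and $F_b:S_b\to\R^{n-1}$ a map, such that
\begin{enumerate}
\item[(S1)] $\|F_b(p)-F_b(\tilde p)\|\le\sqrt\kappa\,\|p-\tilde p\|$ for all $p,\tilde p\in S_b$;
\item[(S2)] $F_b(S_b)\cap S_{b+1}$ contains at most one point.
\end{enumerate}
Extend each $F_b$ continuously to $\R^{n-1}$. Write the state as $x=(\vartheta,\eta^{\vartheta/2}\chi)$, with a clock $\vartheta\in\R$ and $\chi\in\R^{n-1}$. Take $\mathbb{X}=\R^n$, $\mathbb{U}=\I_{\ge0}$, and $\mathbb{W}=\mathbb{Y}=\{0\}$. For $u\in\mathbb{U}$, define the system by $\vartheta^+=u+1$ and
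\begin{equation}\label{eq:family}
(\chi^+,y)=\begin{cases}
\bigl(F_b(\chi),\ |\vartheta-u|+\operatorname{dist}(\chi,S_b)\bigr)&\text{if } u=bM,\ b\in\I_{\ge0},\\
\bigl(\chi,\ |\vartheta-u|\bigr)&\text{otherwise.}
\end{cases}
\end{equation}
Interpolation in $u$ gives continuous functions $f$ and $h$.

\begin{claim}\label{claim:ioss}
Under (S1) and (S2), system \eqref{eq:family} satisfies Assumption~\ref{ass} with the rate $\eta$, with $P_1=I$, $P_2=\kappa I$, $Q=R=1$, and with a continuous function $W_\delta$.
\end{claim}

\begin{proof}
Let $\omega_0\equiv\kappa$. For $b\ge1$, choose a continuous function $\omega_b:\R^{n-1}\times\R^{n-1}\to[1,\kappa]$ that equals $1$ on pairs of distinct points of $F_{b-1}(S_{b-1})$, and $\kappa$ on pairs of distinct points of $S_b$. This is possible because these two finite sets of pairs are disjoint by (S2). If $x$ and $\tilde x$ have the same clock value $t\in\I_{\ge0}$, put $\omega(x,\tilde x)=\omega_{\lceil t/M\rceil}(\chi,\tilde\chi)$. By Tietze's theorem, $\omega$ extends to a continuous function $\R^n\times\R^n\to[1,\kappa]$. Then $W_\delta(x,\tilde x)=\omega(x,\tilde x)\|x-\tilde x\|^2$ satisfies \eqref{eq:bounds}.

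In \eqref{eq:diss}, both outputs vanish, so both clocks equal $u$. If $u$ is not a multiple of $M$, then $\chi$, $\tilde\chi$, and the index $\lceil u/M\rceil$ do not change in this step, so $W_\delta$ is multiplied by $\eta$. If $u=bM$, then $\chi,\tilde\chi\in S_b$, and (S1) gives
\[
W_\delta(x^+,\tilde x^+)=\eta^{u+1}\|F_b(\chi)-F_b(\tilde\chi)\|^2\le\eta\,\kappa\eta^u\|\chi-\tilde\chi\|^2=\eta W_\delta(x,\tilde x).\qedhere
\]
\end{proof}

We always use the data $u_t=t$ and $y_t=0$. Any sequence $p_b\in S_b$ with $F_b(p_b)=p_{b+1}$ defines a true trajectory with these data, for which $x_{bM}=(bM,\eta^{bM/2}p_b)$. Let $\hat\chi_b$ consist of the last $n-1$ components of $\eta^{-bM/2}\hat x_{bM}$. Then
\begin{equation}\label{eq:err}
\|x_{bM}-\hat x_{bM}\|\ge\eta^{bM/2}\|p_b-\hat\chi_b\| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an $(M,\ell)$-estimator and an initial estimate, and put $m=\ell M$. Assuming that \eqref{eq:low1} or \eqref{eq:low2} fails, we construct a system \eqref{eq:family} and correct answers to all calls, such that the error is at least $1$ infinitely often. Since there are no disturbances, the estimator is then not RGES. Part~I explains how the calls are answered, and Parts~II and~III treat the two conditions.

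\textbf{Part I:} Let phase $b$ consist of the times $t\in\I_{[bM+1,(b+1)M]}$. It contains at most $m$ calls. For such a call, the only multiple of $M$ that can lie in $\I_{[s,t-1]}$ is $bM$. If $s>bM$, the feasible set is the same for all systems \eqref{eq:family}, and we give any correct answer. The same applies to calls at time $0$. If $s\le bM$, the feasible trajectories are those with $\vartheta_j=j$ and
\[
\chi_j=p\quad(j\le bM),\qquad\chi_j=F_b(p)\quad(j>bM)
\]
for some $p\in S_b$. The call therefore asks for a minimizer of a lower semicontinuous function $J(p,p')$ over the graph of $F_b$.

At the start of phase $b$, the set $S_b$ will be fixed, but not the map $F_b$. During the phase, each $p\in S_b$ is either \emph{assigned}, meaning that $F_b(p)$ is fixed, or has a nonempty compact set $A(p)$ of allowed images. We answer with a minimizer $(p,p')$ of $J$ over the compact set
\begin{equation}\label{eq:cand}
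\{(p,F_b(p)):p\text{ assigned}\}\ \cup\ \{(p,p'):p\text{ unassigned},\ p'\in A(p)\}.
\end{equation}
If $p$ was unassigned, we assign $F_b(p)=p'$. The sets $A(p)$ will only shrink, and every image assigned later will be an allowed one. Hence the final graph of $F_b$ is contained in \eqref{eq:cand} and contains the answer. All answers are thus correct for the final system. Since the estimator is deterministic, its run on that system with these answers is the run used in the construction.

\textbf{Part II:} Let $\kappa\eta^M\ge1$. We work on a coordinate axis of $\R^{n-1}$, identified with $\R$. Put $a_b=\kappa^{b/2}(1+2^{-b})$, so that $a_{b+1}<\sqrt\kappa\,a_b$. Choose recursively sets $E_b\subset[a_b,a_b+\varepsilon_b]$ with $2m+1$ points each. Here $\varepsilon_0=1$, and $\varepsilon_{b+1}>0$ is at most the smallest gap in $E_b$ and satisfies $a_{b+1}+\varepsilon_{b+1}\le\sqrt\kappa\,a_b$. Every map that sends $E_b$ into $E_{b+1}$ and $-E_b$ into $-E_{b+1}$ is then $\sqrt\kappa$-Lipschitz. Indeed, the first requirement on $\varepsilon_{b+1}$ covers pairs of equal sign, and the second covers pairs of opposite sign.

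We take $S_b=S_b^+\cup S_b^-$, where $S_b^\pm\subset\pm E_b$ have $m+1$ points each; the sets $S_0^\pm$ are chosen arbitrarily. Phase $b$ starts with no assigned points and with $A(p)=\pm E_{b+1}$ for $p\in S_b^\pm$. At its end, at most $m$ points are assigned. We can therefore pick unassigned points $p_b^\pm\in S_b^\pm$, and choose $S_{b+1}^\pm$ so as to avoid all images assigned in this phase. The remaining values of $F_b$ are not needed in later phases, and we leave them open for now.

Running all phases determines all estimates. Since $p_b^+-p_b^-\ge2\kappa^{b/2}$, there is a sign $\varsigma$ such that $\|p_b^\varsigma-\hat\chi_b\|\ge\kappa^{b/2}$ for infinitely many $b$. Set $p_b=p_b^\varsigma$ and $F_b(p_b)=p_{b+1}$ for all $b$. Send every other unassigned point of $S_b^\pm$ into the nonempty set $(\pm E_{b+1})\setminus S_{b+1}$. Then (S1) and (S2) hold. By \eqref{eq:err}, the error is at least $(\kappa\eta^M)^{b/2}\ge1$ for infinitely many $b$.

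\textbf{Part III:} Let $n\ge2m+3$, and suppose that \eqref{eq:low2} fails. Each $S_b$ will be the vertex set of a regular simplex with $m+2$ vertices and circumradius
\[
\varrho_b=\Bigl(\sqrt\kappa\,\frac{m+2}{m+1}\Bigr)^b .
\]
Choose any such $S_0$. In phase $b$, let $\Lambda$ be $\sqrt\kappa$ times the edge length of $S_b$. Before the first call, assign the image $0$ to one vertex. The allowed set of every unassigned vertex is the set $A$ of points at distance exactly $\Lambda$ from all images assigned so far in this phase. These images always form a regular simplex with edge length $\Lambda$ and at most $m+1$ vertices. Thus, $A$ is nonempty and compact, and it shrinks with each assignment. At the end of the phase, assign further allowed images one at a time, if necessary, until exactly one vertex $p_b$ is unassigned.

Let $o$ be the centroid of the $m+1$ assigned images, and let $H$ be the orthogonal complement in $\R^{n-1}$ of the span of their differences. Then $A$ is a sphere in $o+H$ with center $o$. Its radius is the height of a regular simplex with $m+2$ vertices and circumradius $\sqrt\kappa\,\varrho_b$, namely
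\[
\Bigl(1+\frac1{m+1}\Bigr)\sqrt\kappa\,\varrho_b=\varrho_{b+1}.
\]
The estimate $\hat\chi_{b+1}$ has been determined at this point. Since $\dim H=n-1-m\ge m+2$, there is an $(m+1)$-dimensional subspace $H'\subset H$ orthogonal to $\hat\chi_{b+1}-o$. Choose $S_{b+1}$ as the vertex set of a regular simplex in $o+H'$ with $m+2$ vertices, center $o$, and circumradius $\varrho_{b+1}$. Then $S_{b+1}\subset A$, and every point of $S_{b+1}$ is at distance at least $\varrho_{b+1}$ from $\hat\chi_{b+1}$.

After all phases, set $F_b(p_b)=p_{b+1}$, which is an allowed image. The map $F_b$ multiplies all distances by $\sqrt\kappa$, so (S1) holds. Its other values are at distance $\Lambda>0$ from every point of $S_{b+1}$, so (S2) holds. By \eqref{eq:err}, the error at time $bM$ is at least $\eta^{bM/2}\varrho_b\ge1$ for every $b\ge1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:four}}\label{app:four}

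\begin{proof}
Choose $\theta\in(1,2]$ with $\theta^2\kappa\eta^M\ge1$. In \eqref{eq:family}, take $n=2$, $q_b=(\theta\sqrt\kappa)^b$, $S_b=\{0,q_b\}$, and $F_b(\chi)=\sqrt\kappa\,\chi$. Condition (S1) is clear, and (S2) holds because $F_b(q_b)=q_{b+1}/\theta\notin S_{b+1}$. Hence Claim~\ref{claim:ioss} applies. Let the true trajectory be given by $p_b=0$, and let $\hat x_0=(0,1/\theta)$.

Suppose that $\hat x_{bM}=(bM,\eta^{bM/2}q_b/\theta)$, as is the case for $b=0$. On the window $[bM,(b+1)M]$ there are exactly two feasible trajectories, starting at $\chi=0$ and at $\chi=q_b$. Both have zero stage cost. The prior lies on the segment between their initial states and, since $\theta\le2$, it is at least as close to the second one in every norm. The second trajectory is therefore a minimizer, and it is the only one if $\theta<2$. It ends at $\chi=q_{b+1}/\theta$. By induction, the error at time $bM$ equals $(\theta^2\kappa\eta^M)^{b/2}/\theta\ge1/2$ for all $b$.
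\end{proof}

\end{document}
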